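\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SNE}{\text{\rm SNE-Reg}_T}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Individual Regrets versus Cumulative Saddle Points:\\
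A Sharp Threshold, the Trade-Off Curve, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The players of a time-varying zero-sum game can aim for small individual regrets, or for a total payoff close to the value at the cumulative saddle point (small $\SNE$). These goals are known to conflict on particular examples. We study when they conflict and by how much. For every class of convex-concave games to which the environment may add linear terms of size $\Lambda$, the answer is governed by one number, the uniform distance $\delta$ to separable games $g(x)-h(y)$. A guarantee $\SNE\le\beta T+o(T)$ allows per-round individual regrets that stay bounded as $\Lambda$ grows if and only if $\beta\ge\delta$. For matrix games the optimal per-round regret is $\Theta((1-\beta/\delta)_+^2\Lambda)\pm O(\delta)$, with absolute constants. Hence an arbitrarily weak interaction can cost both players a constant fraction of the whole payoff range. For all large matrix games with entries in $[0,1]$, the trade-off curve tends to $1-\beta$. For general classes no effective characterization exists: it is undecidable whether the two goals are compatible for five given rational matrices of a fixed size.
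\end{abstract}

\section{Introduction}

A learner in online convex optimization (OCO) is compared with the minimizer of its cumulative loss \citep{zinkevich}. This benchmark has two natural counterparts when two players choose $x_t\in\cx$ and $y_t\in\cy$ and then face a convex-concave payoff $f_t$. The first treats each player as a separate learner, and gives the \emph{individual regrets}
\[
\Reg^1_T=\sum_{t=1}^T f_t(x_t,y_t)-\min_{x}\sum_{t=1}^T f_t(x,y_t),\qquad
\Reg^2_T=\max_{y}\sum_{t=1}^T f_t(x_t,y)-\sum_{t=1}^T f_t(x_t,y_t).
\]
The second replaces the minimizer by the \emph{cumulative saddle point}, and gives the \emph{static Nash equilibrium regret}
\[
\SNE=\Bigl|\sum_{t=1}^T f_t(x_t,y_t)-\min_x\max_y\sum_{t=1}^T f_t(x,y)\Bigr|.
\]

Each goal can be met alone. In particular, \citet{cwx} obtain $\SNE=\tilde O(\sqrt T)$. However, \citet{cawx} and \citet{cwx} give bilinear examples on which no algorithm makes all three quantities sublinear. \citet{vb} extend this incompatibility to strongly convex-strongly concave and min-max exponentially concave (min-max EC) games, and use the distinction between the two goals to motivate a theory of cumulative saddle points. Other work turns to dynamic or discounted benchmarks \citep{zhang,anagnostides,liu}.

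The known impossibility proofs use a specific game that changes once, halfway through the horizon. They leave three questions open. For which classes of games are the goals compatible? How much individual regret does a given accuracy in $\SNE$ cost? Does the conflict fade when the players barely interact?

\subsection{Our contributions}

For a class $\ck$ of games, let $\alpha(\beta;\ck)$ be the least per-round individual regret that can be guaranteed together with $\SNE\le\beta T+o(T)$. The earlier results say that $\alpha(0;\ck)>0$ for certain classes. We study the whole curve.

\paragraph{A sharp threshold.} Let $\ck_\Lambda$ consist of the games in $\ck$ plus linear terms of size at most $\Lambda$, such as prices that each player pays for its own action. These terms preserve bilinearity, convexity-concavity and strong convexity-strong concavity. Let $\delta$ be the largest uniform distance from a game in $\ck$ to the separable games. We show (Theorem~\ref{thm:main}) that $\alpha(\beta;\ck_\Lambda)$ grows linearly in $\Lambda$ when $\beta<\delta$, is at most $8\delta$ when $\beta\ge\delta$, and vanishes when $\beta\ge4\delta$. So \emph{every} non-separable game generates an incompatible class. For matrix games we obtain
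\[
\tfrac1{96}(1-\beta/\delta)_+^2\,\Lambda-16\delta\ \le\ \alpha(\beta;\ck_\Lambda)\ \le\ 12(1-\beta/\delta)_+^2\,\Lambda+8\delta .
\]
The conflict therefore does not fade. Sublinear $\SNE$ is free at $\delta=0$, but its price remains of order $\Lambda$ as $\delta\downarrow0$.

\paragraph{General classes.} For all $n\times n$ matrices with entries in $[0,1]$, the curve tends to $1-\beta$ as $n\to\infty$ (Theorem~\ref{thm:all}). In this limit it is optimal to toss a coin to decide which goal to abandon. For a finite class of matrices, either all three quantities can be made $O(\sqrt T)$ or one must be linear (Theorem~\ref{thm:dich}). Which alternative holds is undecidable (Theorem~\ref{thm:undec}). Thus an effective characterization needs some structural hypothesis, such as closure under linear terms.

\paragraph{Related problems and tools.} Benchmarks that depend non-convexly on the average environment also occur in learning with sample path constraints \citep{mty} and in multi-objective learning \citep{mps}. Those papers give impossibility examples and attain relaxed benchmarks. \citet{mt} show that deciding approachability is NP-hard. We know of no earlier trade-off curve or undecidability result for the present problem.

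Our main lower bound drives the cumulative game repeatedly around a cycle. To find the cycle we combine conjugate saddle functions \citep{rockafellar} with the description, due to \citet{ds}, of the distance to separable functions by alternating sums. Our algorithm uses the regularized leader of \citet{cwx} and swap regret minimization \citep{bm,ggm} as components. Other borrowed ideas are credited where they appear.

\section{Preliminaries}

\begin{assumption}[Lipschitz games]
The sets $\cx\subset\R^m$ and $\cy\subset\R^n$ are compact and convex, and have diameter at most $1$ in given norms. A \emph{game} is a convex-concave function $f:\cx\times\cy\to\R$. It is \emph{$L$-Lipschitz} if all its sections $f(\cdot,y)$ and $f(x,\cdot)$ are. The games in a class share a finite Lipschitz constant.
\end{assumption}

We write $\|\cdot\|_*$ for the dual norms, $z=(x,y)$, $F_t=\sum_{s\le t}f_s$ and $\val(f)=\min_x\max_yf(x,y)$. Note that $|\val(f)-\val(\tilde f)|\le\|f-\tilde f\|_\infty$. A \emph{matrix game} is $f(x,y)=x^\top Ay$ on two simplices. There we use the norm $\frac12\|\cdot\|_1$, whose dual is $2\|\cdot\|_\infty$, so a matrix with entries in $[-c,c]$ is $2c$-Lipschitz.

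\begin{definition}[Coupling]
A function of two variables is \emph{separable} if it has the form $g(x)-h(y)$. For a bounded function $f$ on a product set, let
\[
\delta(f)=\inf_{g,h}\ \sup_{x,y}|f(x,y)-g(x)+h(y)|,\qquad
\kappa(f)=\sup_{x,\tilde x,y,\tilde y}\bigl[f(x,y)-f(\tilde x,y)-f(x,\tilde y)+f(\tilde x,\tilde y)\bigr].
\]
For a class $\ck$, let $\delta(\ck)$ and $\kappa(\ck)$ be the suprema over $f\in\ck$.
\end{definition}

The alternating sum vanishes on separable functions, so $\kappa\le4\delta$. Also $\delta(f)\le L$ for an $L$-Lipschitz game.

\begin{definition}[Tilts]
A \emph{$\Lambda$-tilt} of $f$ is a game $f(x,y)+\ang{a,x}+\ang{b,y}+c$ with $\|a\|_*,\|b\|_*\le\Lambda$ and $c\in\R$. The class $\ck_\Lambda$ consists of all $\Lambda$-tilts of games in $\ck$.
\end{definition}

Tilting changes neither $\delta$ nor $\kappa$, and the constant $c$ affects none of the regrets.

\subsection{The online min-max setting}

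The horizon $T$ and the class are known, and the environment fixes a sequence $f_1,\dots,f_T$ from the class. For $t=1,\dots,T$:
\begin{itemize}
\item The players choose $z_t=(x_t,y_t)$. They may coordinate and share random bits.
\item Player 1 pays $f_t(z_t)$ to Player 2, and both observe the function $f_t$.
\end{itemize}
This is the full-information feedback of \citet{cwx}. Our lower bounds therefore also hold under the gradient feedback of \citet{vb}.

\begin{definition}[Trade-off curve]
A pair $\alpha,\beta\ge0$ is \emph{achievable} for $\ck$ if there are algorithms, one for each $T$, such that
\[
\E\,\Reg^1_T,\ \E\,\Reg^2_T\le\alpha T+o(T),\qquad \E\,\SNE\le\beta T+o(T)
\]
uniformly over sequences from $\ck$. We write $\alpha(\beta;\ck)$ for the least such $\alpha$, and call $\ck$ \emph{compatible} if $\alpha(0;\ck)=0$.
\end{definition}

Some $\alpha$ is achievable by Lemma~\ref{lem:track}, and the infimum is attained by a diagonal choice of algorithms. We will often use the following consequence of the definitions:
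\begin{equation}\label{eq:basic}
\SNE+\Reg^1_T\ \ge\ \val(F_T)-\min_x\sum_{t=1}^Tf_t(x,y_t).
\end{equation}

\section{The Trade-Off for Games with Linear Tilts}\label{sec:tilt}

We begin with the main result. It follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:zero} below. The proofs for this section are in Appendix~\ref{app:tilt}.

\begin{theorem}\label{thm:main}
Let $\ck$ be a class of $L$-Lipschitz games, let $\delta=\delta(\ck)$, and let $\Lambda>0$ and $\beta\ge0$. Put $\theta=(1-\beta/\delta)_+$, with $\theta=0$ if $\delta=0$. Then
\[
\frac{\delta^2}{12L^2}\,\theta^2\Lambda-8L\ \le\ \alpha(\beta;\ck_\Lambda)\ \le\ 8\theta^2(L+\Lambda)+8\delta .
\]
Moreover, $\alpha(\beta;\ck_\Lambda)=0$ whenever $\beta\ge\kappa(\ck)$.
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] $\ck_\Lambda$ is compatible for every $\Lambda$ if and only if every game in $\ck$ is separable. Otherwise it is incompatible for all $\Lambda>96L^3/\delta^2$.
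\item[(ii)] $\sup_\Lambda\alpha(\beta;\ck_\Lambda)<\infty$ if and only if $\beta\ge\delta$.
\item[(iii)] If $\ck$ consists of matrices with entries in $[-1,1]$ and $\Lambda\ge4$, then
\[
\theta^2\Lambda/96-16\delta\le\alpha(\beta;\ck_\Lambda)\le12\theta^2\Lambda+8\delta .
\]
\end{enumerate}
\end{corollary}

The tilts of a strongly convex-strongly concave game are strongly convex-strongly concave and Lipschitz, and hence min-max EC. Part (i) thus extends the incompatibility theorem of \citet{vb} from one example to every non-separable strongly convex-strongly concave game.

\subsection{Lower bound}

The following example illustrates the mechanism.

\begin{example}[Matching pennies with small stakes]
Let $f(x,y)=\delta xy$ on $[-1,1]^2$, and suppose that the linear terms add up to $T(ax+by)$ with $|a|,|b|\le\delta$. The cumulative game then has value $-Tab/\delta$. Near the end of the horizon, the environment moves $(a,b)$ around the square
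\[
(-\delta,-\delta)\to(\delta,-\delta)\to(\delta,\delta)\to(-\delta,\delta)\to(-\delta,-\delta).
\]
The value rises by $2\delta T$ along each edge on which $a$ moves. On these edges only Player 1 faces a large linear term, so only Player 1 can make the payoff follow. Similarly, Player 2 must lower the payoff by $2\delta T$ along each of the other edges. Each player loses $4\delta T$ per lap, whereas the linear terms of a lap cancel for any fixed action. A lap takes $8\delta T/\Lambda$ rounds, so the loss per round does not depend on $\delta$.
\end{example}

A tolerance of $\beta T$ saves the players at most $2\beta T$ per edge, which suggests the threshold $\beta=\delta$. For a general game, four corners need not suffice. We show that longer cycles of tilts always reach the threshold $\delta(f)$.

\begin{theorem}\label{thm:lower}
Let $f$ be an $L$-Lipschitz game, let $0\le\beta<\delta(f)$, and let $T\ge\Lambda/L$. Suppose that an algorithm has $\E\,\SNE\le\beta T$ on every sequence of $\Lambda$-tilts of $f$. Then on some such sequence
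\[
\min\{\E\,\Reg^1_T,\ \E\,\Reg^2_T\}\ \ge\ \Bigl(\frac{(\delta(f)-\beta)^2}{12L^2}\,\Lambda-8L\Bigr)T .
\]
\end{theorem}

\subsection{Upper bound}

Suppose that every $f_t$ is $G$-Lipschitz and has $\delta(f_t)\le\delta$. Put $W=2G$, which bounds $\max f_t-\min f_t$. Algorithm~\ref{alg:band} uses three components from Appendix~\ref{app:lemmas}, with a common error bound $R=O(G\sqrt T)$.
\begin{itemize}
\item A \emph{tracker} keeps the total payoff of a sequence of games within $R$ of their cumulative value at all times (Lemma~\ref{lem:track}).
\item Each $f_t$ is within $\delta$ of a separable game $g_t(x)-h_t(y)$ with $g_t,h_t$ convex and $G$-Lipschitz (Lemma~\ref{lem:approx}).
\item A \emph{swap learner} on four actions has swap regret at most $R$ on every interval (Lemma~\ref{lem:swap}).
\end{itemize}

The players ignore their interaction as long as the payoff stays in a band around the cumulative value. Outside the band they push the payoff back. The swap learners ensure that neither player's deviation works against the push.

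\begin{algorithm}[ht]
\caption{Band Tracking}\label{alg:band}
\KwIn{tolerance $\beta\ge0$}
\textbf{Initialize:} $d_0=0$, $B=\beta T+3R+W$, swap learners \textsc{Down} and \textsc{Up} on $\{0,1\}^2$\;
\For{$t=1$ \KwTo $T$}{
Get $x_t^0$, $y_t^0$ and $(x_t^1,y_t^1)$ from trackers run on $(g_s)$, $(h_s)$ and $(f_s)$, respectively\;
\uIf{$d_{t-1}>B$}{get a distribution $\pi_t$ from \textsc{Down} (a \emph{down round})\;}
\uElseIf{$d_{t-1}<-B$}{get $\pi_t$ from \textsc{Up} (an \emph{up round})\;}
\Else{let $\pi_t$ be the point mass at $(0,0)$ (a \emph{neutral round})\;}
Draw $(i,j)\sim\pi_t$, play $(x_t^i,y_t^j)$ and observe $f_t$\;
Let $\ell_t(i,j)=f_t(x_t^i,y_t^j)$ for $i,j\in\{0,1\}$, and set $d_t=d_{t-1}+\ang{\pi_t,\ell_t}-\ell_t(1,1)$\;
Give the loss $\ell_t$ to \textsc{Down} in a down round, and $-\ell_t$ to \textsc{Up} in an up round\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
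Let every $f_t$ be a $G$-Lipschitz game with $\delta(f_t)\le\delta$, and define $\theta$ as in Theorem~\ref{thm:main}. Algorithm~\ref{alg:band} satisfies
\[
\E\,\SNE\le\beta T+O(G\sqrt T),\qquad
\E\,\Reg^1_T,\ \E\,\Reg^2_T\le(8\theta^2G+8\delta)T+O(G\sqrt T).
\]
The implicit constants depend only on the domains and their norms.
\end{theorem}

\subsection{Sublinear individual regrets}

For matrix games we can also locate exactly the point at which the curve reaches zero.

\begin{proposition}\label{prop:zero}
On $G$-Lipschitz games with $\kappa(f_t)\le\kappa$, there is an algorithm with $\Reg^1_T,\Reg^2_T=O(G\sqrt T)$ and $\SNE\le\kappa T+O(G\sqrt T)$. Conversely, if $\ck$ is a class of matrix games and $\beta<\kappa(\ck)$, then $\alpha(\beta;\ck_\Lambda)>0$ for all large $\Lambda$.
\end{proposition}

\section{General Classes of Time-Varying Games}\label{sec:general}

The proofs for this section are in Appendix~\ref{app:general}.

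\subsection{All matrix games}

Corollary~\ref{cor:main}(iii) is most informative when the coupling is small compared with the payoff range. When the coupling is unrestricted, we can compute the limiting curve.

\begin{theorem}\label{thm:all}
Let $\mathcal M_n$ be the class of all $n\times n$ matrices with entries in $[0,1]$, and let $K\ge2$ be an integer with $K^K\le n$. For every $\beta\in[0,1]$,
\[
1-\beta-2/K\ \le\ \alpha(\beta;\mathcal M_n)\ \le\ 1-\beta .
\]
\end{theorem}

\subsection{Finite classes}

For a finite class of matrices, let $\rho_T$ be the infimum over algorithms of the worst-case value of $\max\{\E\,\Reg^1_T,\E\,\Reg^2_T,\E\,\SNE\}$. There are no rates strictly between $\sqrt T$ and $T$.

\begin{theorem}\label{thm:dich}
For a finite class of $m\times n$ matrices with entries in $[-1,1]$, the limit $\rho=\lim_T\rho_T/T$ exists, and $\rho_T\le\rho T+C\sqrt{T\log(2mn)}$ for an absolute constant $C$.
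\end{theorem}

One might hope for a criterion that decides whether $\rho=0$, as separability does in Corollary~\ref{cor:main}. No computable criterion exists.

\begin{theorem}\label{thm:undec}
There are fixed integers $m,n$ for which the following problem is undecidable: given five rational $m\times n$ matrices, determine whether they form a compatible class.
\end{theorem}

In the construction, the accumulated actions of Player 2 form two vector registers. The rows of Player 1 test linear relations between the registers, and the cumulative value determines which test is active. To keep the right side of \eqref{eq:basic} small, Player 2 must run a probabilistic automaton on a word chosen by the environment.

\section{Conclusion}

When the environment can add linear terms, the conflict between individual regrets and the cumulative saddle point is governed by the distance to separable games. This distance is the exact accuracy below which the regrets grow with the linear terms. For arbitrary classes the question is undecidable.

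Two quantitative gaps remain. Between the thresholds $\delta$ and $\kappa$ we bound the curve by $8\delta$ but do not determine it. Outside matrix games, the leading terms of our bounds differ by a factor of order $(L/\delta)^2$.

\begin{thebibliography}{99}
\small
\bibitem[Abernethy et~al.(2009)]{aabr} J.~Abernethy, A.~Agarwal, P.~Bartlett and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem[Anagnostides et~al.(2023)]{anagnostides} I.~Anagnostides, I.~Panageas, G.~Farina and T.~Sandholm. On the convergence of no-regret learning dynamics in time-varying games. \emph{NeurIPS}, 2023.
\bibitem[Azar et~al.(1995)]{anr} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18, 1995.
\bibitem[Blondel and Canterini(2003)]{bc} V.~Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory of Computing Systems}, 36, 2003.
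\bibitem[Blum and Mansour(2007)]{bm} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.
\bibitem[Cardoso et~al.(2018)]{cwx} A.~Rivera Cardoso, H.~Wang and H.~Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301, 2018.
\bibitem[Cardoso et~al.(2019)]{cawx} A.~Rivera Cardoso, J.~Abernethy, H.~Wang and H.~Xu. Competing against Nash equilibria in adversarially changing zero-sum games. \emph{ICML}, 2019.
\bibitem[Diliberto and Straus(1951)]{ds} S.~Diliberto and E.~Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. \emph{Pacific Journal of Mathematics}, 1, 1951.
\bibitem[Gordon et~al.(2008)]{ggm} G.~Gordon, A.~Greenwald and C.~Marks. No-regret learning in convex games. \emph{ICML}, 2008.
\bibitem[Liu et~al.(2026)]{liu} Y.~Liu, Z.~Yan, W.~Mei and W.~Zhao. Forgetting-factor regret for online zero-sum games. arXiv:2607.07078, 2026.
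\bibitem[Mannor and Tsitsiklis(2009)]{mt} S.~Mannor and J.~Tsitsiklis. Approachability in repeated games: Computational aspects and a Stackelberg variant. \emph{Games and Economic Behavior}, 66, 2009.
\bibitem[Mannor et~al.(2009)]{mty} S.~Mannor, J.~Tsitsiklis and J.~Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 10, 2009.
\bibitem[Mannor et~al.(2014)]{mps} S.~Mannor, V.~Perchet and G.~Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. \emph{COLT}, 2014.
\bibitem[Rockafellar(1964)]{rockafellar} R.~T. Rockafellar. Minimax theorems and conjugate saddle-functions. \emph{Mathematica Scandinavica}, 14, 1964.
\bibitem[Vieille(1992)]{vieille} N.~Vieille. Weak approachability. \emph{Mathematics of Operations Research}, 17, 1992.
\bibitem[Vyas and Bullins(2026)]{vb} A.~Vyas and B.~Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.
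\bibitem[Zhang et~al.(2022)]{zhang} M.~Zhang, P.~Zhao, H.~Luo and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. \emph{ICML}, 2022.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Additional Lemmas}\label{app:lemmas}

\subsection{Online learning components}

The first lemma is a variant of the regularized leader bound of \citet{cwx}. Taking $\cy$ to be a point gives a tracker for a sequence of convex functions, with $\val=\min$.

\begin{lemma}[Tracker]\label{lem:track}
There is a deterministic rule that chooses $z_t$ from $f_1,\dots,f_{t-1}$ such that, for all $G$-Lipschitz games and all $t\le T$,
$\bigl|\sum_{s\le t}f_s(z_s)-\val(F_t)\bigr|=O(G\sqrt T)$.
\end{lemma}

\begin{proof}
Translate so that $0\in\cx$ and $0\in\cy$. In the Euclidean norm, let $D>0$ bound both diameters and let $G'=O(G)$ be a Lipschitz constant. Put $H_t=F_t+(\|x\|_2^2-\|y\|_2^2)/(2\eta)$, and let $z_t$ be the saddle point of $H_{t-1}$. By strong convexity,
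\begin{align*}
\val(H_t)\ge\min_xH_t(x,y_t)&\ge\val(H_{t-1})+f_t(z_t)+\min_{r\ge0}\Bigl(\frac{r^2}{2\eta}-G'r\Bigr)\\
&=\val(H_{t-1})+f_t(z_t)-\eta G'^2/2 .
\end{align*}
Symmetrically, $\val(H_t)\le\val(H_{t-1})+f_t(z_t)+\eta G'^2/2$. Also $\val(H_0)=0$ and $|\val(H_t)-\val(F_t)|\le D^2/(2\eta)$. Summing with $\eta=D/(G'\sqrt T)$ gives the bound $G'D\sqrt T$.
\end{proof}

The next lemma is the fixed-point construction of \citet{bm} and \citet{ggm}.

\begin{lemma}[Swap learner]\label{lem:swap}
Let $Q=\{0,1\}^2$. There is a deterministic rule with the following property. Given at most $T$ loss vectors $\ell_t\in\R^Q$ with $\max\ell_t-\min\ell_t\le W$, it chooses distributions $\pi_t$ online so that, for every interval $I$ and every map $\phi:Q\to Q$,
\[
\sum_{t\in I}\E_{c\sim\pi_t}\bigl[\ell_t(c)-\ell_t(\phi(c))\bigr]\le6W\sqrt T .
\]
\end{lemma}

\begin{proof}
Shift each $\ell_t$ into $[0,W]^Q$. Run projected gradient descent over the row-stochastic $4\times4$ matrices, with step $\eta=1/(W\sqrt T)$ and losses $M\mapsto\pi_t^\top M\ell_t$. Here $\pi_t$ is a stationary distribution of the current iterate $M_t$. The squared diameter is $8$ and the gradients have norm at most $2W$. The usual telescoping bound \citep{zinkevich} gives regret at most $8/(2\eta)+2\eta W^2T=6W\sqrt T$ on any interval. Since $\pi_t^\top M_t=\pi_t^\top$, comparing with the matrix of $\phi$ proves the claim.
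\end{proof}

\subsection{The distance to separable functions}

\begin{lemma}\label{lem:approx}
For every $G$-Lipschitz game $f$ there are convex $G$-Lipschitz functions $g,h$ with $|f(x,y)-g(x)+h(y)|\le\delta(f)$ everywhere.
\end{lemma}

\begin{proof}
Let $\eta>\delta(f)$ and choose $g_0,h_0$ with error at most $\eta$. The function $g(x)=\sup_y[f(x,y)+h_0(y)]-\eta$ is convex and $G$-Lipschitz. It satisfies $f\le g-h_0+\eta$ and $g\le g_0$, so $(g,h_0)$ also has error at most $\eta$. In the same way, $h(y)=\sup_x[g(x)-f(x,y)]-\eta$ is convex and $G$-Lipschitz, and $(g,h)$ has error at most $\eta$. Add a common constant so that $g$ vanishes at a fixed point. Then let $\eta\downarrow\delta(f)$ and apply the Arzel\`a--Ascoli theorem.
\end{proof}

The next lemma is a form of the formula of \citet{ds}. We include a proof.

\begin{lemma}\label{lem:cycle}
Let $V(a,b)$ be a bounded function on a product set, and let $0\le\eta<\delta(V)$. There is a sequence $(a_i,b_i)_{i\ge1}$ such that
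\[
\sum_{i=1}^j\bigl[V(a_{i+1},b_i)-V(a_i,b_i)\bigr]\ge2j\eta\qquad\text{for every }j\ge0 .
\]
\end{lemma}

\begin{proof}
Give the arc $a\to\tilde a$ the length $c(a,\tilde a)=2\eta-\sup_b[V(\tilde a,b)-V(a,b)]$. Suppose that no cycle has negative length. Fix $a_0$, and let $\varphi(a)$ be the infimum of the lengths of finite paths from $a_0$ to $a$. It is finite, since it is at least $-c(a,a_0)$. The inequality $\varphi(\tilde a)\le\varphi(a)+c(a,\tilde a)$ says that, for each $b$, the values of $V(\cdot,b)+\varphi$ lie in an interval of length $2\eta$. Subtracting the midpoint of this interval shows $\delta(V)\le\eta$, a contradiction.

Hence there is a periodic sequence $(a_i,b_i)$ for which the terms $V(a_{i+1},b_i)-V(a_i,b_i)-2\eta$ have positive sum over a period. Their partial sums tend to $+\infty$, and so attain a minimum. Start the sequence just after such a minimum.
\end{proof}

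We apply this lemma to the conjugate of a game, whose coupling is at least that of the game.

\begin{lemma}\label{lem:conj}
Let $f$ be an $L$-Lipschitz game. For $\|a\|_*,\|b\|_*\le L$ put $V(a,b)=\val\bigl(f+\ang{a,x}+\ang{b,y}\bigr)$. Then $\delta(V)\ge\delta(f)$.
\end{lemma}

\begin{proof}
Fix $(x,y)$. An $L$-Lipschitz convex function on a convex set has a subgradient of dual norm at most $L$ at every point, because it has an $L$-Lipschitz convex extension to the whole space. So there are $a^*,b^*$ of dual norm at most $L$ such that $x$ minimizes $f(\cdot,y)+\ang{a^*,\cdot}$ and $y$ maximizes $f(x,\cdot)+\ang{b^*,\cdot}$. For all $a$ and $b$ this gives
\[
V(a,b^*)-\ang{a,x}-\ang{b^*,y}\ \le\ f(x,y)\ \le\ V(a^*,b)-\ang{a^*,x}-\ang{b,y}.
\]
Therefore $f(x,y)=\sup_a\inf_b[V(a,b)-\ang{a,x}-\ang{b,y}]$. If $V$ is within $\eta$ of $\varphi(a)-\psi(b)$, then $f$ is within $\eta$ of the separable function $\sup_a[\varphi(a)-\ang{a,x}]-\sup_b[\psi(b)+\ang{b,y}]$.
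\end{proof}

\section{Proofs for Games with Linear Tilts}\label{app:tilt}

\subsection{Proof of Theorem~\ref{thm:lower}}

Translate so that $0\in\cx$ and $0\in\cy$, and subtract a constant so that $|f|\le L$. Then $\|x\|,\|y\|\le1$ on the domains. Fix $\eta\in(\beta,\delta(f))$ and put
\[
\Delta=\eta-\beta\le L,\qquad w=\frac{\Delta\Lambda}{6L^2}.
\]
It suffices to find a sequence on which both expected regrets are at least $(w\Delta/2-7.5L)T$, since we may take $\eta$ close to $\delta(f)$. On the constant sequence $f$ both regrets are at least $-LT$, which settles the case $w<1$. Assume $w\ge1$, and let $j$ be the largest integer with $2j+1\le w$.

\textbf{The sequence.} Let $V$ be as in Lemma~\ref{lem:conj}, and take $(a_i,b_i)$ from Lemma~\ref{lem:cycle}. Put $k=\lceil2LT/\Lambda\rceil\le3LT/\Lambda$. A \emph{move} from $(a,b)$ to $(\tilde a,\tilde b)$ consists of $k$ rounds of the game
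\[
f(x,y)+\frac Tk\ang{\tilde a-a,x}+\frac Tk\ang{\tilde b-b,y}.
\]
This is a $\Lambda$-tilt of $f$ when all four vectors have dual norm at most $L$. Let $\tau=(2j+1)k$, so that $\tau\le\Delta T/(2L)\le T$.

The environment plays $f$ for $T-\tau$ rounds and then moves from $(0,0)$ to $(a_1,b_1)$. For $i=1,\dots,j$, it then makes an \emph{$x$-move} from $(a_i,b_i)$ to $(a_{i+1},b_i)$, followed by a \emph{$y$-move} to $(a_{i+1},b_{i+1})$.

\textbf{The payoff must follow $V$.} Let $C_0=\E\sum_{t\le T-\tau}f(z_t)$, and let $P_t$ be the expected total payoff from the linear terms in rounds $1,\dots,t$. Suppose that a move ends at $(a,b)$ in round $t$. Consider the sequence that agrees with ours up to round $t$ and equals $f$ afterwards. Its cumulative game has value $TV(a,b)$. The first $t$ actions have the same law under both sequences, so its expected total payoff is within $L\tau$ of $C_0+P_t$. The guarantee on $\SNE$ gives
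\begin{equation}\label{eq:follow}
|C_0+P_t-TV(a,b)|\le\beta T+L\tau\le(\beta+\Delta/2)T .
\end{equation}

\textbf{The regrets.} Let $S_x$ and $S_y$ be the total increments of $P$ over the $x$-moves and the $y$-moves. Apply \eqref{eq:follow} at both ends of each $x$-move. By Lemma~\ref{lem:cycle},
\[
S_x\ge2j\eta T-2j(\beta+\Delta/2)T=j\Delta T .
\]
The increments of $V$ over all $x$-moves and $y$-moves sum to $V(a_{j+1},b_{j+1})-V(a_1,b_1)\le4L$. So those over the $y$-moves sum to at most $4L-2j\eta$, and \eqref{eq:follow} gives $S_y\le4LT-j\Delta T$.

Compare each player with the fixed action $0$, at which that player's linear terms vanish. The function $f$ contributes at least $-LT$ to each regret, and so do the linear terms of the first move. Hence
\[
\E\,\Reg^1_T\ge S_x-2LT,\qquad \E\,\Reg^2_T\ge-S_y-2LT .
\]
Both are at least $(j\Delta-6L)T$. Since $2j>w-3$ and $\Delta\le L$, this is at least $(w\Delta/2-7.5L)T$. \qed

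\subsection{Proof of Theorem~\ref{thm:upper}}

Let $R$ be the larger of the bounds in Lemmas~\ref{lem:track} and~\ref{lem:swap}. The quantities $\ell_t$, $\pi_t$ and $d_t$ are determined by the sequence of games, and $|d_t-d_{t-1}|\le W$.

\textbf{Static Nash equilibrium regret.} Suppose $d_t>B$, and let $s<t$ be the last time with $d_s\le B$. Then $d_{s+1}\le B+W$, and rounds $s+2,\dots,t$ are consecutive down rounds. Lemma~\ref{lem:swap} with $\phi\equiv(1,1)$ gives $d_t\le B+W+R$. Symmetrically, $d_t\ge-B-W-R$.

The tracker gives $|\sum_t\ell_t(1,1)-\val(F_T)|\le R$. The draws are independent, so the realized payoff differs from $\sum_t\ang{\pi_t,\ell_t}$ by at most $W\sqrt T$ in expectation. Thus $\E\,\SNE\le B+W+2R+W\sqrt T=\beta T+O(G\sqrt T)$.

\textbf{The total upward push.} Let $u_t=\ang{\pi_t,\ell_t}-\ell_t(0,0)$, which vanishes in neutral rounds. We claim that
\begin{equation}\label{eq:push}
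\sum_{t\text{ up}}u_t\le(2\delta+4\theta^2W)T .
\end{equation}
Since $u_t\le W$, we may assume $\theta\le1/2$. Define
\[
q_t=\sum_{s\le t}\bigl[\ang{\pi_s,\ell_s}-g_s(x_s^0)+h_s(y_s^0)\bigr].
\]
Then $|q_t-q_{t-1}-u_t|\le\delta$. The game $\sum_{s\le t}(g_s-h_s)$ is within $\delta t$ of $F_t$, and its value is $\min\sum_{s\le t}g_s-\min\sum_{s\le t}h_s$. The three tracker guarantees therefore give
\begin{equation}\label{eq:qd}
|q_t-d_t|=\Bigl|\sum_{s\le t}\bigl[\ell_s(1,1)-g_s(x^0_s)+h_s(y^0_s)\bigr]\Bigr|\le\delta t+3R .
\end{equation}

Delete the neutral rounds, and split the remaining rounds into maximal runs of one kind. Up runs and down runs alternate. Let $e_1<e_2<\cdots$ be their last rounds, let $e_0=0$, and put $\chi_k=(\delta e_k-\beta T)_+$.

If run $k$ is an up run, then $d_{e_k}\le-B+W=-\beta T-3R$, so $q_{e_k}\le\chi_k$ by \eqref{eq:qd}. If it is a down run, then $d_{e_k}\ge\beta T+3R$ and $q_{e_k}\ge-\chi_k$. Also $q_0=0$. Hence every up run $k$ satisfies
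\[
\sum_{t\in\text{run }k}u_t\le q_{e_k}-q_{e_{k-1}}+\delta(e_k-e_{k-1})\le\chi_k+\chi_{k-1}+\delta(e_k-e_{k-1}).
\]
Because the runs alternate, summing gives $\sum_{t\text{ up}}u_t\le\delta T+\sum_k\chi_k$.

If $\theta=0$, every $\chi_k$ vanishes. Otherwise $\beta=(1-\theta)\delta\ge\delta/2$. In that case $\chi_k\le\theta\delta T$, and $\chi_k=0$ unless $e_k>(1-\theta)T$. Between the ends of consecutive runs, $d_t$ changes by at least $2\beta T\ge\delta T$, which takes at least $\delta T/W$ rounds. So at most $1+\theta W/\delta$ of the $\chi_k$ are nonzero, and $\sum_k\chi_k\le\theta\delta T+\theta^2WT$. This proves \eqref{eq:push}.

\textbf{Individual regrets.} For every $x$ and every outcome of the draws,
\[
\sum_t\bigl[f_t(x_t^0,y_t)-f_t(x,y_t)\bigr]\le\sum_t\bigl[g_t(x^0_t)-g_t(x)\bigr]+2\delta T\le R+2\delta T .
\]
Therefore
\[
\E\,\Reg^1_T\le R+2\delta T+\sum_t\E_{(i,j)\sim\pi_t}\bigl[\ell_t(i,j)-\ell_t(0,j)\bigr].
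\]
Neutral rounds contribute nothing to the last sum. Down rounds contribute at most $R$, by Lemma~\ref{lem:swap} with $\phi(i,j)=(0,j)$. In up rounds we use $\kappa(f_t)\le4\delta$ to write
\[
\ell_t(i,j)-\ell_t(0,j)\le\bigl[\ell_t(i,j)-\ell_t(0,0)\bigr]+\bigl[\ell_t(i,0)-\ell_t(i,j)\bigr]+4\delta .
\]
The first bracket has mean $u_t$. The means of the second bracket sum to at most $R$, by Lemma~\ref{lem:swap} for the losses $-\ell_t$ with $\phi(i,j)=(i,0)$. With \eqref{eq:push} we obtain
\[
\E\,\Reg^1_T\le(8\delta+4\theta^2W)T+3R .
\]
Negating the payoffs and exchanging the players exchanges up and down rounds, and gives the same bound for $\Reg^2_T$. \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

\textbf{Upper bound.} Let the players run trackers on their own losses $f_t(\cdot,y_t)$ and $-f_t(x_t,\cdot)$. Then $|\Reg^1_T|,|\Reg^2_T|\le R$. Let $\Pi$ be the total payoff. By the definition of $\kappa$, the game $F_T$ is within $\kappa T$ of the separable game
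\[
\sum_tf_t(x,y_t)+\sum_tf_t(x_t,y)-\Pi ,
\]
whose value is $\Pi-\Reg^1_T+\Reg^2_T$. Hence $\SNE\le\kappa T+2R$.

\textbf{Lower bound.} Choose $A\in\ck$ with $\kappa(A)>\beta$, and let it be $L$-Lipschitz. By multilinearity, $\kappa(A)$ is attained at pure strategies, which we label so that $A_{00}-A_{10}-A_{01}+A_{11}=\kappa(A)$. Fix a small $\eta>0$. Adding constants to columns and rows gives a tilt $A'$ with
\[
A'_{00}=\eta,\qquad A'_{0j}=0\ \ (j\ne0),\qquad A'_{ij}\ge A'_{0j}+1\ \ (i\ne0,\text{ all }j).
\]
Then $A'_{11}-A'_{10}=\kappa(A)-\eta$.

Suppose that $(0,\beta)$ is achievable. On the constant sequence $A'$, let $N_1$ and $N_2$ be the total weights played outside row $0$ and outside column $0$. We have $\Reg^1_T\ge N_1$ and $\Reg^2_T\ge\eta N_2-O(N_1)$. So $\E N_2=o(T)$.

Now replace the last $\lceil\eta T\rceil$ games by $A$ plus a constant on every row except row $1$. A large enough constant, independent of $T$, makes row $1$ dominant in the cumulative game. Then $\val(F_T)$ is at least the $(1,1)$ entry of $F_T$. Comparing with row $1$ in \eqref{eq:basic} gives
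\[
\E[\SNE+\Reg^1_T]\ge(1-\eta)(\kappa(A)-\eta)T-\eta LT-o(T).
\]
For small $\eta$ this contradicts achievability, once $\Lambda$ is large enough to allow both tilts. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The upper bounds in Theorem~\ref{thm:main} are Theorem~\ref{thm:upper} and Proposition~\ref{prop:zero} with $G=L+\Lambda$. The lower bound is trivial for $\beta\ge\delta$. For $\beta<\delta$, apply Theorem~\ref{thm:lower} to $f\in\ck$ with $\beta+\varepsilon$ in place of $\beta$ and $T$ large. Then let $\varepsilon\downarrow0$ and $\delta(f)\to\delta$.

Parts (i) and (ii) of the corollary follow, because $\delta(f)=0$ exactly when $f$ is separable (Lemma~\ref{lem:approx}). In part (iii) we may take $L=2\le\Lambda/2$, which gives the upper bound.

For the lower bound in (iii), let $A\in\ck$ and evaluate the functions of Lemma~\ref{lem:approx} at the vertices. This gives $A_{ij}=g_i-h_j+E_{ij}$, where $|E_{ij}|\le\delta(A)$ and each of the vectors $g,h$ has range at most $2$. Thus $E$ is a $2$-tilt of $A$, and $\ck_\Lambda$ contains all $(\Lambda/2)$-tilts of $E$. The game $E$ is $2\delta(A)$-Lipschitz and has $\delta(E)=\delta(A)$. Apply Theorem~\ref{thm:main} to $\{E\}_{\Lambda/2}$ and let $\delta(A)\to\delta$. \qed

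\section{Proofs for General Classes}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:all}}

For the upper bound, run the tracker with probability $1-\beta$, and two no-regret algorithms with probability $\beta$. Whichever quantities are neglected are at most $T$.

The lower bound adapts the nested-set construction for online load balancing \citep{anr}. By duplicating rows and columns, we may assume that both are indexed by the words in $[K]^K$. Draw a word $w$ uniformly at random, and divide the horizon into $K$ phases of length at most $\lceil T/K\rceil$. In phase $k$ use the matrix
\[
A^{(k)}_{ij}=\begin{cases}\mathbf 1\{i_k=j_k\}&\text{if }i_1\cdots i_{k-1}=w_1\cdots w_{k-1},\\ 1&\text{otherwise.}\end{cases}
\]
The entry $A^{(k)}_{iw}$ vanishes only if $k$ is the first position at which $i$ differs from $w$. So column $w$ shows that $\val(F_T)\ge T-\lceil T/K\rceil$.

The matrices of phases $1,\dots,k$ do not depend on $w_k$, so the actions in phase $k$ are independent of $w_k$. Hence the expected payoff of row $w$ against $y_t$ is $1/K$ in every round. By \eqref{eq:basic}, some choice of $w$ gives $\E[\SNE+\Reg^1_T]\ge(1-2/K)T-1$. \qed

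\subsection{Proof of Theorem~\ref{thm:dich}}

We combine the minimax argument of \citet{aabr} with a comparison of horizons, as in weak approachability \citep{vieille}. Let $\rho=\liminf_T\rho_T/T$. It suffices to prove the stated inequality for this $\rho$, since it implies that the limit exists.

A \emph{plan} assigns to each history $A_1,\dots,A_{t-1}$ a distribution $\pi_t$ on $[m]\times[n]$. For distributions $\pi_t$ and matrices $B_t$, define the statistics
\[
\Pi=\sum_t\E_{\pi_t}B_t(i,j),\quad U^1_{i'}=\sum_t\E_{\pi_t}B_t(i',j),\quad U^2_{j'}=\sum_t\E_{\pi_t}B_t(i,j'),\quad S=\sum_tB_t .
\]
Put $J(\pi,B)=\max\{\Pi-\min U^1,\ \max U^2-\Pi,\ |\Pi-\val(S)|\}$. This is a $2$-Lipschitz function of at most $4mn$ statistics in the maximum norm.

Suppose that the statistics are perturbed by martingales with $T$ increments in $[-2,2]$. By the Azuma--Hoeffding inequality, $J$ then changes by at most $\xi_T=C'\sqrt{T\log(2mn)}$ in expectation. In particular, sampling actions from a plan gives
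\[
\rho_T\le\min_{\text{plan}}\max_{A}J(\pi,A)+\xi_T=\max_\mu\min_{\text{plan}}\E_{A\sim\mu}J(\pi,A)+\xi_T .
\]
Here $\mu$ ranges over distributions on the finitely many sequences. The minimax theorem applies because $J$ is convex and continuous in the plan.

Fix $\mu$. Let $\mu_t$ be the conditional law of $A_t$ given the past, and let $B_t$ be its mean. Take $T'\ge T$, put $k=\lfloor T'/T\rfloor$, and choose an algorithm for horizon $T'$ with guarantee $\rho_{T'}+1$. Simulate it on $T$ blocks, where block $t$ consists of $k$ fresh independent draws from $\mu_t$. Fill the fewer than $T$ remaining rounds with a fixed matrix.

Let $\pi_t$ be the average of $x_sy_s^\top$ over block $t$, in expectation over the simulation. It depends only on $A_1,\dots,A_{t-1}$, so it defines a plan.

Condition on $A_1,\dots,A_T$. Each simulated matrix is independent of the action in its round. So the simulated $\Pi,U^1,U^2$ have expectations within $T$ of $k$ times those of $(\pi,B)$. The simulated cumulative matrix is within $\xi_{T'}+T$ of $k\sum_tB_t$ in expected maximum norm. Jensen's inequality gives
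\[
kJ(\pi,B)\le\rho_{T'}+1+\xi_{T'}+2T .
\]
Replacing $B_t$ by $A_t$ is a martingale perturbation, so $\E J(\pi,A)\le\E J(\pi,B)+\xi_T$. Letting $T'\to\infty$ along a sequence that attains the lower limit, we obtain $\rho_T\le\rho T+2\xi_T$. \qed

\subsection{Proof of Theorem~\ref{thm:undec}}

We use the undecidability of strict threshold emptiness for probabilistic automata with two letters and a fixed number of states. Below, $h$ is the threshold minus the indicator vector of the accepting states.

\begin{theorem}[\citealp{bc}]
There is a fixed $N$ for which the following problem is undecidable. The input consists of rational column-stochastic $N\times N$ matrices $P_1,P_2$, a rational probability vector $\nu$ and a rational vector $h$. The question is whether
\begin{equation}\label{eq:safe}
\ang{h,P_{r_k}\cdots P_{r_1}\nu}\ge0\qquad\text{for all }k\ge0\text{ and all }r_1,\dots,r_k\in\{1,2\}.
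\end{equation}
\end{theorem}

We may assume $\ang{h,\nu}\ge0$. We construct five games that form a compatible class exactly when \eqref{eq:safe} holds.

\textbf{The state.} One game is identically zero. The others have \emph{types} $0,1,2,3$. An action of Player 2 is a tuple $y=(y^0,y^1,y^2,y^3)$ of vectors in $\R^N$, where $y^0$ is a probability vector and $\|y^r\|_1\le4$ for $r=1,2,3$. These actions form a fixed polytope.

The \emph{state} consists of counts $c_0,\dots,c_3$ and registers $p,q\in\R^N$, all initially zero. The zero game leaves the state unchanged. A round of type $r$ adds $1$ to $c_r$ and changes the registers as follows:
\begin{center}
\begin{tabular}{c|cccc}
type & $0$ & $1$ & $2$ & $3$\\ \hline
added to $p$ & $\nu$ & $0$ & $0$ & $y^3$\\
added to $q$ & $y^0$ & $y^1$ & $y^2$ & $0$
\end{tabular}
\end{center}
With $c=c_0+\dots+c_3$, define the following linear functions of the state:
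\[
e_1=q-P_1p,\qquad e_2=q-P_2p,\qquad e_3=p-q,\qquad \sigma_r=4(2c-3c_r)\quad(r=1,2,3).
\]
Call $r\in\{1,2,3\}$ the \emph{leader} if $c_r>c/2$. There is at most one leader. If $p$ and $q$ are both $c_0$ times a probability vector, then
\begin{equation}\label{eq:nonleader}
\|e_r\|_1\le2c_0\le2c\le\sigma_r\qquad\text{for every $r$ that is not the leader.}
\end{equation}

\textbf{The matrices.} The rows are the following linear functionals of the state, where $\zeta\in\{0,1\}^3$:
\begin{itemize}
\item \emph{base rows} $B_\zeta=-\sum_{r=1}^3\zeta_r\sigma_r$;
\item \emph{test rows} $B_\zeta-\ang{s,e_r}$, for every $r$ with $\zeta_r=0$ and every $s\in\{\pm1\}^N$;
\item \emph{safety rows} $B_\zeta+\ang{h,p}$.
\end{itemize}
In the game of type $r$, the payoff of a row against $y$ is that functional applied to the increment of the state. This is affine in $y$. Taking the vertices of the polytope as columns gives five rational matrices of fixed size, computable from the input.

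The total payoff of a row against $y_1,\dots,y_T$ is its value at the final state. The minimum over the base rows is $v=-\sum_r(\sigma_r)_+$, which depends only on the counts. The minimum over all rows is $v-\mathrm{viol}$, where
\[
\mathrm{viol}=\max\Bigl\{0,\ -\ang{h,p},\ \max_{r}\bigl(\|e_r\|_1-(\sigma_r)_+\bigr)\Bigr\}.
\]

\textbf{The cumulative value is $v$.} The base rows give $\val(F_T)\le v$. For the reverse inequality, consider the fixed action with $y^1=y^2=y^3=0$. Take $y^0=P_r\nu$ if the final counts have a leader $r\in\{1,2\}$, and $y^0=\nu$ otherwise. Then $p=c_0\nu$, and $e_r=0$ for the leader if there is one. By \eqref{eq:nonleader} this action has $\mathrm{viol}=0$. So $\val(F_T)=v$, and \eqref{eq:basic} gives, for every algorithm,
\begin{equation}\label{eq:viol}
\SNE+\Reg^1_T\ge\mathrm{viol}.
\end{equation}

\textbf{If \eqref{eq:safe} holds, the class is compatible.} Let $\mathcal C$ be the convex hull of all vectors $P_{r_k}\cdots P_{r_1}\nu$. It contains $\nu$, is mapped into itself by $P_1$ and $P_2$, and satisfies $\ang{h,\cdot}\ge0$.

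The component $y^r$ matters only in a round of type $r$. Player 2 can therefore choose it as if the round were known to have that type. In the following rules, the leader refers to the counts after such a round.
\begin{itemize}
\item Set $y^0=P_r\nu$ if the leader is $r\in\{1,2\}$, and $y^0=\nu$ otherwise.
\item For $r\in\{1,2,3\}$, set $y^r=-\min\{1,4/\|e_r\|_1\}\,e_r$ if $r$ is the leader and $e_r\ne0$. Otherwise set $y^r=0$.
\end{itemize}
We show by induction that
\[
p,q\in c_0\,\mathcal C\qquad\text{and}\qquad\|e_r\|_1\le(\sigma_r)_+\quad(r=1,2,3).
\]
A round of type $0$ adds an element of $\mathcal C$ to each register. A round of type $r\in\{1,2\}$ moves $q$ along the segment to $P_rp$, and a round of type $3$ moves $p$ along the segment to $q$. So the first property persists, by convexity.

By \eqref{eq:nonleader}, the second property needs checking only for the leader $r$ after the round. If the round has type $r$, then $\sigma_r$ falls by $4$ and $\|e_r\|_1$ becomes $(\|e_r\|_1-4)_+$. In any other round, $e_r$ is unchanged and $\sigma_r$ does not fall. The inequality persists in both cases. Hence $\mathrm{viol}=0$ at all times.

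Player 1 runs a tracker on the simplex of base rows. Their payoffs do not depend on $y$, so $\Reg^2_T=0$, and the total payoff is $v\pm O(\sqrt T)$. Both the cumulative value and the total payoff of the best row equal $v$. Hence $\SNE$ and $\Reg^1_T$ are $O(\sqrt T)$.

\textbf{If \eqref{eq:safe} fails, the class is incompatible.} Suppose $\ang{h,P_{r_k}\cdots P_{r_1}\nu}=-\gamma<0$. Fix an algorithm, and let $\varepsilon_T$ be its worst-case value of $\E[\SNE+\Reg^1_T]$.

The environment plays type $0$ for $\tau=\lfloor T/9^k\rfloor$ rounds. It then plays blocks of types $r_1,3,r_2,3,\dots,r_k,3$, each twice as long as all preceding rounds together. This takes $9^k\tau\le T$ rounds in total, and the zero game fills the rest.

The environment could switch to the zero game after any block, which would freeze the state. By \eqref{eq:viol}, $\E\,\mathrm{viol}\le\varepsilon_T$ at the end of every block. At the end of a block of type $r\ge1$ we have $c_r\ge2c/3$, so $\sigma_r\le0$ and $\E\|e_r\|_1\le\varepsilon_T$.

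Let $p^{(0)}=\tau\nu$, and let $p^{(i)}$ be the register $p$ after the $i$-th block of type $3$. The register $p$ is constant during blocks of types $1$ and $2$, and $q$ is constant during blocks of type $3$. Hence
\[
\E\|p^{(i)}-P_{r_i}p^{(i-1)}\|_1\le2\varepsilon_T .
\]
Column-stochastic matrices do not increase the $\ell_1$-norm, so $\E\|p^{(k)}-\tau P_{r_k}\cdots P_{r_1}\nu\|_1\le2k\varepsilon_T$. We also have $\E[-\ang{h,p^{(k)}}]\le\varepsilon_T$. Together these give
\[
\gamma\tau\le(1+2k\|h\|_\infty)\,\varepsilon_T .
\]
Thus $\varepsilon_T=\Omega(T)$ for every algorithm, and the class is incompatible. \qed

\end{document}
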